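# Data Drift Determines the Minimax Regret of Offline and Semi-supervised Reinforcement Learning without Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) is usually analyzed under Bellman completeness. Without it, realizability and coverage are insufficient in the worst case, but this does not say how hard the problem is for a given kind of data. We answer that question for independent transitions, coverage of one optimal policy, and general function classes that realize the Q-functions of all stationary policies. The answer depends on the ROC curve between the next-state and current-state marginals of the data. An explicit formula in the iterates of this curve gives the minimax regret, up to logarithmic factors and a polynomial in the horizon. One algorithm attains it without knowing the curve or the behavior policy. Learning is possible exactly when the curve tends to zero at the origin. If the density ratio of the two marginals is bounded by $\Lambda$, the rate is $n^{-\min\{1/2,\,\log(1/\gamma)/\log\Lambda\}}$, with a phase transition at $\gamma^2\Lambda=1$. If only a moment of the ratio is bounded, the rate is logarithmic. In the semi-supervised setting, the unlabeled data can bear this whole cost, while the labels enter at the contextual bandit rate.

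## 1 Introduction

Guarantees for offline RL combine a coverage condition on the data with a condition on a function class. Supervised learning needs only realizability, meaning that the class contains the truth. Offline RL typically needs completeness, meaning that the class is closed under Bellman updates. Completeness can be destroyed by adding a single function, and its necessity has been a central question since Chen and Jiang (2019).

Our starting point is Zhu et al. (2025), who study the case of scarce reward labels and plentiful unlabeled transitions. They propose to be pessimistic about the reward only. Their model-free analysis needs completeness, and needs the pooled data to cover every policy. We ask what transition data can deliver when both conditions are dropped.

With coverage of a single policy, standard guarantees assume completeness (Xie et al., 2021) or a second class that realizes density ratios (Zhan et al., 2022). Foster et al. (2022) showed that some further condition is needed. Even when all policies are covered and all their Q-functions are realizable, the sample size may have to grow with the number of states. Positive results are known when each transition law has a bounded density with respect to the data (Xie and Jiang, 2021), and for linear classes with complete trajectories (Tkachuk et al., 2024, 2026; Zheng, 2026; Zhao and Qin, 2026). To our knowledge, no published result describes the rates between these special cases and impossibility.

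We give such a description. First, we bound the regret for every data distribution that covers an optimal policy, in terms of how far one transition moves its state marginal (Theorem 1). Second, we prove a matching lower bound for each drift curve, subject to one mild condition (Theorem 2). Together these give a learnability criterion and exact exponents (Corollary 1). Third, we show that pessimism about the reward alone suffices in the semi-supervised problem, with neither full coverage nor a complete class (Theorem 3).

Section 2 sets up the problem, Section 3 develops the method, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem Setup and the Realizability Barrier

### 2.1 Problem setup

Consider a Markov decision process $(\mathcal S,\mathcal A,R,\mathcal P,\gamma)$ with finite but arbitrarily large state and action spaces. Rewards lie in $[0,1]$, and we can sample from the initial distribution $\rho_0$. Put $H=1/(1-\gamma)$.

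All values are normalized to $[0,1]$. Thus $J(\pi)=(1-\gamma)\sum_t\gamma^t\,\mathbb E^\pi R(S_t,A_t)$ and $Q^\pi=(1-\gamma)R+\gamma\mathcal PV^\pi$. Policies are stationary and may be randomized, unless stated otherwise. Let $d^\pi$ be the discounted visitation distribution. We write $f(s,p)=\sum_ap(a|s)f(s,a)$ for a policy $p$. For a measure $m$, we write $m(h)=\sum_sm(s)h(s)$ and $|m|=m(1)$.

We observe $n$ independent tuples $(S,A,S')$, where $(S,A)\sim\mu$, $S'\sim\mathcal P(\cdot|S,A)$, and $\mu$ is unknown. We also use $\mu$ for the law of $S$, and $\nu$ for the law of $S'$. A label is a variable $Y\in[0,1]$ with conditional mean $R(S,A)$.

In the *supervised* setting these tuples carry labels. In the *semi-supervised* setting they do not, and we have $n_{\mathcal L}$ further independent triples $(S,A,Y)$ with $(S,A)\sim d_{\mathcal L}$.

### 2.2 Balancing weights and current challenges

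A policy can be evaluated under realizability alone if the data can be reweighted to satisfy its flow equations against every function in the class (Uehara et al., 2020). Li and Jiang (2026) construct such weights forward in time. As they note, the weights may grow exponentially with the horizon.

This can happen even for a covered policy. The weights must also balance the incorrect members of the class, so they need not resemble the true density ratio. Truncating them discards mass that may carry most of the value.

## 3 Balancing with Switching

### 3.1 Key idea

We let the policy switch away from its target wherever following the target would create a large weight. Following the behavior policy instead never increases the weight of a state. Above a fixed threshold, the weights then grow only because $\nu$ differs from $\mu$.

Switching is allowed only where our weighted flow greatly exceeds the flow of any covered policy. If it caused a loss relative to the optimal policy, a much larger improvement would be available along our own flow. No improvement can exceed the regret, so the regret is at most a fraction of itself plus statistical error.

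### 3.2 Coverage and drift

Fix a deterministic comparator policy $\pi^\circ$.

**Assumption 1 (Partial coverage).** For a known $B\ge1$, $d^{\pi^\circ}(s,a)\le B\mu(s,a)$ for all $(s,a)$.

Call a concave nondecreasing function $\psi:[0,1]\to[0,1]$ a *drift curve* of the data if
$$\nu(E)\le\psi(\mu(E))\qquad\text{for all }E\subseteq\mathcal S .$$
This is not an assumption, since $\psi\equiv1$ always qualifies. The smallest drift curve is the ROC curve for testing $\mu$ against $\nu$. Some examples follow.

- Stationary data admit $\psi(x)=x$.
- The discounted visitation distribution of any policy satisfies $\gamma\nu\le\mu$, and admits $\psi(x)=\min\{1,x/\gamma\}$.
- If $\nu\ll\mu$ and $\|\nu/\mu\|_{L^p(\mu)}\le\Lambda$ with $1<p\le\infty$, Hölder's inequality gives $\psi(x)=\min\{1,\Lambda x^{1-1/p}\}$.

Let $\psi_k$ be the $k$-fold iterate of $\psi$, with $\psi_0(x)=x$. For real $n\ge1$, define
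$$\omega(n)=\max_{k\ge0}\ \max_{1/n\le x\le1}\ \frac{\gamma^k\min\{1,B\psi_k(x)\}}{\sqrt{nx}},\tag{1}$$
and put $\omega(n)=1$ for $n<1$. The numerator measures how much a set of data probability $x$ can affect the inferred value $k$ steps earlier. The factor $(nx)^{-1/2}$ is the accuracy with which the data describe that set.

### 3.3 Learning the weights

The inputs are a finite class $\mathcal Q$ of functions $\mathcal S\times\mathcal A\to[0,1]$, a finite class $\Pi$ of deterministic policies, and $\varepsilon,\delta\in(0,1)$. The semi-supervised method also uses a finite class $\mathcal F$ of $[0,1]$-valued rewards. In the supervised setting, put $|\mathcal F|=1$. Define
$$N=\Big\lceil\frac{\log\varepsilon}{\log\gamma}\Big\rceil,\qquad T=\Big\lfloor\frac n{N+2}\Big\rfloor,\qquad \ell=\log\frac{32n^2|\mathcal Q||\Pi||\mathcal F|}{\delta},$$
$$L=4NHB,\qquad D=320H,\qquad \xi=\frac{\varepsilon}{ND},\qquad K=\frac{\xi T}{8D\ell}.$$
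Here $L$ is the switching threshold and $K$ is the largest allowed weight. Split the $n$ tuples into folds $0,\dots,N+1$ of size $T$.

Fix a target $\pi\in\Pi$. Stage $k=0,\dots,N-1$ produces a weight function $w_k:\mathcal S\times\mathcal A\to[0,K]$ and a policy $p_k$. Attach to each tuple a weighted state $(\Omega_k,X_k)$. For $k=0$, take $\Omega_0=1$ and an independent $X_0\sim\rho_0$. For $k\ge1$, take $\Omega_k=\gamma w_{k-1}(S,A)$ and $X_k=S'$.

Let $c_f(s,a)=[f(s,\pi(s))-f(s,a)]_+$ be the cost of switching according to $f$. A *response* consists of a weight function $w$, a policy $p$, and functions $y_\kappa:\mathcal S\to[0,1]$ indexed by $\kappa\in\{L,L+\xi,\dots\}\cap[L,K]$. Omitting the index $k$, we judge a response by the following tests, for all $f\in\pm\mathcal Q$ and all $\kappa$:
$$\begin{aligned}
\text{mass:}\quad& w(S,A)-\Omega,\\
\text{balance:}\quad& D^{-1}\{w(S,A)f(S,A)-\Omega f(X,p)\},\\
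\text{switch:}\quad& D^{-1}\{L\,\mathbb I(A=\pi(S))\,c_f(S,p)-\Omega c_f(X,p)\},\\
\text{tail:}\quad& (w(S,A)-\kappa)_++\kappa y_\kappa(S)-\Omega y_\kappa(X).
\end{aligned}$$
The tail tests keep the new weights from having heavier tails than the incoming flow. They do not involve $\psi$.

Given positive multipliers $\alpha_0,\alpha_f,\alpha'_f,\alpha_\kappa$ for the four kinds of test, put
$$F=\alpha_0+\frac1D\sum_f\alpha_ff,\qquad G=\frac1D\sum_f\alpha'_fc_f,\qquad \Phi(v)=\sum_\kappa\alpha_\kappa(v-\kappa)_+ .$$
At state $s$, let $a^+$ maximize $F(s,\cdot)$, and let $M(s)=\min\{F(s,a^+),0\}$. We use the following response.

- **(R1)** $w(s,a)$ minimizes $vF(s,a)+\Phi(v)$ over $v\in[0,K]$.
- **(R2)** $p$ plays $a^+$ with probability $\lambda$, and $\pi(s)$ otherwise. Here $\lambda$ is the largest number in $[0,1]$ with $\lambda G(s,a^+)\le M(s)-\min\{F(s,\pi(s)),0\}$.
- **(R3)** $\alpha_\kappa y_\kappa(s)=\min\{\alpha_\kappa,\ (|M(s)|-\sum_{\kappa'<\kappa}\alpha_{\kappa'})_+\}$.

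**Algorithm 1 (Weights for a target $\pi$).** For $k=0,\dots,N-1$:

1. Set all multipliers to one, and let $\eta=1/(DK)$.
2. For each tuple of fold $k$ in turn, form the response (R1)–(R3). Multiply each multiplier by $1+\eta g$, where $g$ is the value of its test on that tuple.
3. Let $w_k$ and $p_k$ be the averages of $w$ and $p$ over the $T$ rounds.

Output $W^\pi=(1-\gamma)\sum_{k<N}w_k$.

### 3.4 Two RL algorithms

**Algorithm 2 (Supervised).**

1. Run Algorithm 1 for every $\pi\in\Pi$.
2. Select the target $\tilde\pi$ that maximizes the average of $W^\pi(S,A)Y$ over fold $N$.
3. With the weights and policies obtained for $\tilde\pi$, run the multiplicative update on fold $N+1$, using $\eta=\ell/(N\xi T)$ and the tests
$$\sum_{k<N}\Omega_k\{f(X_k,p_k)-f(X_k,\sigma)\},\qquad f\in\mathcal Q .$$
In each round, $\sigma$ is the greedy policy of $\sum_f\alpha_ff$. Output the statewise average $\hat\pi$ of these $T$ policies.

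**Algorithm 3 (Semi-supervised).** Let $\ell'=\log(2|\mathcal F|/\delta)$. Let $\hat{\mathcal F}$ contain the rewards whose mean squared error on the labeled data is within $6\ell'/n_{\mathcal L}$ of the minimum. Run Algorithm 2, but in step 2 maximize the minimum over $R'\in\hat{\mathcal F}$ of the average of $W^\pi(S,A)R'(S,A)$.

## 4 Regret Analysis

### 4.1 Regularity conditions

**Assumption 2 (Realizability).** For every stationary policy $\sigma$, some $f\in\mathcal Q$ satisfies $\|Q^\sigma-f\|_\infty\le\varepsilon_{\mathcal Q}$.

**Assumption 3 (Realizability for a reward class).** We have $R\in\mathcal F$. Moreover, the approximation in Assumption 2 holds for every reward in $\mathcal F$ and every Markov policy, possibly time-dependent.

With $\varepsilon_{\mathcal Q}=0$, Assumption 2 is the condition of Foster et al. (2022). Assumption 3 is used only in Theorem 3. Unlike completeness, both are preserved when $\mathcal Q$ is enlarged.

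The error of the policy class is $\varepsilon_\Pi=\min_{\pi\in\Pi}\mathbb P_{S\sim d^{\pi^\circ}}\{\pi(S)\ne\pi^\circ(S)\}$. If $Q^*\in\mathcal Q$ and $\pi^\circ$ is its greedy policy under a fixed tie-breaking rule, then the greedy policies of $\mathcal Q$ give $\varepsilon_\Pi=0$ and $|\Pi|\le|\mathcal Q|$. The two approximation errors also allow finite covers of infinite classes.

### 4.2 Main theorems

Both upper bounds hold for any $\varepsilon\in(0,1)$ satisfying
$$\varepsilon\ \ge\ c_1N^{7/2}H^2\ \omega\Big(\frac n{\ell\log n}\Big),\tag{2}$$
where $n\ge3$ and $c_1$ is a universal constant. Note that $N\le1+H\log(1/\varepsilon)$.

**Theorem 1 (Regret of the supervised algorithm).** *Suppose Assumptions 1 and 2 hold, with $\pi^\circ=\pi^*$ an optimal policy. If (2) holds for some drift curve of the data, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$J(\pi^*)-J(\hat\pi)\le31\varepsilon+36H\varepsilon_{\mathcal Q}+2H\varepsilon_\Pi .$$

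The bound depends on neither $|\mathcal S|$ nor $|\mathcal A|$. The approximation errors are not amplified by coverage or by drift.

**Theorem 2 (Matching lower bound).** *Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing with $\psi(\gamma)=1$. Let $B\ge5$, and let $1\le d\le n$ be integers. There is a family of two-action problems with common $R,\rho_0,\mu$, and classes with $|\mathcal Q|=|\Pi|=2^d$, such that in every problem:*

- *$\psi$ is a drift curve, and $d^\pi\le B\mu$ for every policy $\pi$;*
- *$\mathcal Q$ contains the Q-function of every Markov policy, and $\Pi$ contains an optimal policy.*

*For any algorithm that uses $n$ tuples, some problem in the family has*
$$\mathbb E[J(\pi^*)-J(\hat\pi)]\ge2^{-12}\gamma^3(1-\gamma)\,\omega(n/d).$$

The condition $\psi(\gamma)=1$ is equivalent to $\psi(x)\ge\min\{1,x/\gamma\}$. It asks only that the curve allow as much drift as a discounted visitation distribution may have.

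Fix $\gamma$, $B\ge5$, $d$ and such a curve $\psi$. Let $\mathrm{Reg}(n)$ be the minimax expected regret over all finite problems with drift curve $\psi$ that satisfy Assumptions 1 and 2 for an optimal comparator, with $\varepsilon_{\mathcal Q}=\varepsilon_\Pi=0$ and $|\mathcal Q|,|\Pi|\le2^d$.

**Corollary 1.**

*(a) $\mathrm{Reg}(n)\to0$ if and only if $\psi(x)\to0$ as $x\downarrow0$.*

*(b) If $\psi(x)=\min\{1,\Lambda x\}$, then $\mathrm{Reg}(n)=n^{-\min\{1/2,\ \log(1/\gamma)/\log\Lambda\}+o(1)}$.*

*(c) If $\psi(x)=\min\{1,\Lambda x^\theta\}$ with $0<\theta<1$, then $\mathrm{Reg}(n)=(\log n)^{-\log\gamma/\log\theta+o(1)}$.*

Thus every finite bound $\Lambda$ on $\nu/\mu$ gives a polynomial rate, and the exponent is $1/2$ exactly when $\gamma^2\Lambda\le1$. The barrier of Foster et al. (2022) corresponds to the endpoint $\psi\equiv1$.

**Theorem 3 (Regret of the semi-supervised algorithm).** *Suppose Assumptions 1 and 3 and condition (2) hold, and $d^{\pi^\circ}\le B_{\mathcal L}d_{\mathcal L}$. The comparator need not be optimal. With probability at least $1-\delta$, Algorithm 3 satisfies*
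$$J(\pi^\circ)-J(\hat\pi)\le5\sqrt{\frac{B_{\mathcal L}\log(2|\mathcal F|/\delta)}{n_{\mathcal L}}}+c_2(\varepsilon+H\varepsilon_{\mathcal Q}+H\varepsilon_\Pi),$$
*where $c_2$ is a universal constant.*

The first term has the order of the offline contextual bandit rate (Rashidinejad et al., 2021). It involves neither the horizon, the drift nor $\mathcal Q$. The second term depends only on the unlabeled data. The reward in Theorem 2 is known, so no number of labels can remove the dependence on $\omega$.

### 4.3 Analytic comparison to earlier work

*Semi-pessimistic pseudo labeling.* Theorem 3 keeps the principle of Zhu et al. (2025), but each dataset has to cover only the comparator. Assumption 3 is not implied by their completeness condition. Under partial coverage, completeness for the optimality operator is in fact insufficient (Liu et al., 2026).

We use a confidence set because pointwise lower bounds alone do not control a maximizer. Take one state, one action with reward $1/2$, and $m$ actions with reward $0$. Let an estimate be exact, except that it equals $1$ at one of the $m$ actions chosen at random. It is a pointwise lower bound with probability $1-1/m$ and is exact on the optimal action, yet its greedy policy has regret $1/2$.

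*Trajectory methods.* Tkachuk et al. (2024, 2026) and Zheng (2026) assume linear classes, coverage of all policies and complete trajectories. Zhao and Qin (2026) need only target coverage, for policy evaluation from trajectories with linear classes. Our setting has general classes and independent transitions that need not come from any policy. The algorithms of Zheng and of Zhao and Qin are computationally efficient, whereas ours are not.

*Sources of the techniques.* Skipping states where actions hardly matter, and using differences of policy values as test functions, are ideas of Weisz et al. (2023). Tkachuk et al. (2024) follow the behavior policy at skipped states, and Zhao and Qin (2026) charge such replacements under the target distribution. Algorithm 1 is an approachability scheme (Blackwell, 1956) with the update of Cesa-Bianchi et al. (2007). Its tail tests are a form of calibration (Foster and Vohra, 1998).

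Step 3 of Algorithm 2 is related to the imitation method of Moulin et al. (2025). The proof of Theorem 1 uses the conservative mixtures of Kakade and Langford (2002). Iterated ROC curves appear in group privacy (Dong et al., 2022). Our lower bound attaches a chain built from $\psi$ to the hidden partition of Foster et al. (2022); see also Jia et al. (2024).

## 5 Discussions

Under all-policy realizability and partial coverage, the modulus (1) describes the difficulty of offline RL from the parametric rate to impossibility.

Several gaps remain. The bounds differ by logarithmic factors and by a polynomial in $H$, which we have not optimized. The lower bound is a worst case over problems with a given curve, and additional structure can make a particular problem easier. The running time is polynomial in $|\mathcal Q|$ and $|\Pi|$ rather than in their logarithms. Finally, we do not know whether stationary policies suffice in Assumption 3.

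## Appendix A. Proofs

### A.1 Notations

For a fixed target, define the incoming flows
$$m_0=\rho_0,\qquad m_{k+1}(h)=\gamma\,\mathbb E_\mu[w_k\,\mathcal Ph].$$
Given the earlier folds, $\mathbb E[\Omega_kh(X_k)]=m_k(h)$.

For a measure $m$ on $\mathcal S$, let $\tau_m(\kappa)=\sum_s(m(s)-\kappa\mu(s))_+$. By linear programming duality,
$$\langle m\rangle(x):=\max\{m(h):0\le h\le1,\ \mu(h)\le x\}=\inf_{\kappa\ge0}\{\kappa x+\tau_m(\kappa)\}.\tag{3}$$
Define $\langle w\rangle$ in the same way for the measure $w\mu$ on $\mathcal S\times\mathcal A$.

For $0\le h\le1$, integrating over level sets and applying Jensen's inequality gives $\mathbb E_\mu\mathcal Ph=\nu(h)\le\psi(\mu(h))$. Hence
$$\langle m_{k+1}\rangle(x)\le\gamma\langle w_k\rangle(\psi(x)).\tag{4}$$

Put $n_0=n/(\ell\log n)$, $r=8N^2H\omega(n_0)$ and $v_0=r^2n_0$. Under (2) we have $\omega(n_0)<1$. Taking $k=0$ in (1) then shows that $n_0>B$ and $\omega(n_0)^2\ge B/n_0$. It follows that $v_0\ge L$, $n\ge N+2$ and $T\ge n/(6N)$.

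For $c_1$ large enough, (2) gives $\xi\ge124\sqrt N\,r$. Since $HK\xi=\xi^2T/(2560\ell)$ and $H\xi\le1$, we obtain
$$r\le\xi,\qquad v_0\log n\le HK\xi,\qquad L\le v_0\le K\le n.\tag{5}$$

### A.2 Auxiliary lemmas

**Lemma 1.** *Run the update $\alpha_{t+1,j}=\alpha_{t,j}(1+\eta g_{t,j})$ from $\alpha_{1,j}=1$, with $j_0$ tests and $T$ rounds. Let $\mathbb E_t$ denote expectation given the earlier rounds. Suppose that $|\eta g_{t,j}|\le1/2$ and $\sum_j\alpha_{t,j}\mathbb E_tg_{t,j}\le b\sum_j\alpha_{t,j}$ for a constant $b\ge0$. With probability at least $1-2j_0e^{-\ell}$, every $j$ satisfies*
$$\frac1T\sum_t\mathbb E_tg_{t,j}\le b+\frac{2\eta}T\sum_t\mathbb E_tg_{t,j}^2+\frac{2\ell}{\eta T}.$$

*Proof.* We have $\mathbb E\sum_j\alpha_{T+1,j}\le j_0e^{\eta bT}$. By Markov's inequality, all $\alpha_{T+1,j}$ are at most $e^{\ell+\eta bT}$, except with probability $j_0e^{-\ell}$.

Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, the process
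$$\alpha_{t+1,j}^{-1}\exp\Big\{\sum_{i\le t}\big(\eta\,\mathbb E_ig_{i,j}-2\eta^2\,\mathbb E_ig_{i,j}^2\big)\Big\}$$
is a supermartingale starting at one. At time $T$ it is at most $e^\ell$ for all $j$, except with probability $j_0e^{-\ell}$. Multiply the two bounds and take logarithms. ∎

**Lemma 2.** *For any incoming flow $m$, the response (R1)–(R3) satisfies $\sum_j\alpha_j\mathbb Eg_j\le D^{-1}\tau_m(K)\sum_j\alpha_j$.*

*Proof.* Write $\sum_j\alpha_jg_j=I_1(S,A)-\Omega I_2(X)$, where
$$I_1=wF+\Phi(w)+L\,\mathbb I(a=\pi(s))G(s,p)+\sum_\kappa\alpha_\kappa\kappa y_\kappa,\qquad I_2=F(s,p)+G(s,p)+\sum_\kappa\alpha_\kappa y_\kappa .$$
Let $o(s)=|M(s)|-\sum_\kappa\alpha_\kappa y_\kappa(s)$. Then $0\le o\le|M|\le D^{-1}\sum_j\alpha_j$.

We first show that $I_2\ge-o$. If $\lambda=1$, then $F(s,p)\ge M$ and $G(s,p)\ge0$. Otherwise the constraint in (R2) is tight, and $F(s,p)\ge F(s,\pi(s))$. In both cases $F(s,p)+G(s,p)\ge M$, as required.

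We next show that $I_1\le-Ko$. Let $\Theta(z)=\min_{0\le v\le K}\{vz+\Phi(v)\}$. This function is nondecreasing and vanishes for $z\ge0$. For $z\le0$ it has a minimizer $v\ge L$, because $\Phi=0$ on $[0,L]$. Hence $\Theta(z)+L(M-z)\le\Theta(M)$ whenever $z\le M$. By (R1) and (R2), the first three terms of $I_1$ therefore sum to at most $\Theta(M)$, for every action.

Let $v$ be the smallest $\kappa$ with $y_\kappa(s)<1$, or $v=K$ if there is none. By (R3), $\Phi(v)=\sum_\kappa\alpha_\kappa y_\kappa(v-\kappa)$ and $vo=Ko$. Thus
$$\Theta(M)\le vM+\Phi(v)=-Ko-\sum_\kappa\alpha_\kappa\kappa y_\kappa ,$$
which gives $I_1\le-Ko$.

The expectation is therefore at most $\sum_so(s)\{m(s)-K\mu(s)\}\le\|o\|_\infty\tau_m(K)$. ∎

**Lemma 3.** *Suppose Assumption 1 and (2) hold. With probability at least $1-12nN|\Pi||\mathcal Q|e^{-\ell}$, for all $\pi\in\Pi$, $k<N$ and $f\in\pm\mathcal Q$,*
$$|\mathbb E_\mu[w_kf]-m_k(f(\cdot,p_k))|\le\varepsilon/N,\tag{6}$$
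$$L\,\mathbb E_\mu[\mathbb I(A=\pi(S))c_f(S,p_k)]\le m_k(c_f(\cdot,p_k))+\varepsilon/N,\tag{7}$$
$$\mathbb E_\mu w_k\le|m_k|+\xi,\qquad \mathbb E_\mu w_k^2\le18HK\xi\le\xi^2T/\ell.\tag{8}$$

*Proof.* Each stage has at most $6n|\mathcal Q|$ tests, all bounded in absolute value by $2K$. By Lemma 2, Lemma 1 applies to each target and stage, conditionally on the earlier folds. We work on the event that all these applications succeed.

Write $\bar{\mathbb E}=T^{-1}\sum_t\mathbb E_t$. We prove by induction on $k$ that (8) holds and that $\bar{\mathbb E}g_j\le\xi$ for all tests. This gives (6) and (7), because those tests are linear in $(w,p)$ and $D\xi=\varepsilon/N$.

*Step 1: the tail tests.* At any stage, let $m$ be the incoming flow and put $\xi_*=\max\{\xi,\max_j\bar{\mathbb E}g_j\}$. Since $m(y)-\kappa\mu(y)\le\tau_m(\kappa)$ for $0\le y\le1$, we have $\bar{\mathbb E}(w-\kappa)_+\le\tau_m(\kappa)+\xi_*$ on the grid. The function $\tau_m$ is 1-Lipschitz and $w\le K$, so
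$$\bar{\mathbb E}(w-\kappa)_+\le\tau_m(\kappa)+2\xi_*\qquad\text{for all real }\kappa\ge L.\tag{9}$$
Using $m(y)\le\tau_m(\kappa/2)+\kappa\mu(y)/2$ instead gives, on the grid,
$$\kappa\,\bar{\mathbb E}y_\kappa(S)\le2\tau_m(\kappa/2)+2\xi_*.\tag{10}$$

*Step 2: the incoming flow.* At each stage $i<k$ we have $\xi_*=\xi$. By convexity, the bound (9) also holds for the average $w_i$. Applying it at $\kappa+L$ and using (3) gives
$$\langle w_i\rangle(x)\le Lx+\langle m_i\rangle(x)+2\xi .$$
Assumption 1 implies $\rho_0\le HB\mu$, so $\langle m_0\rangle(x)\le Lx$. Iterating with (4),
$$\langle m_k\rangle(x)\le2L\sum_{i\le k}\gamma^i\psi_i(x)+2H\xi .$$
The mass tests give $|m_k|\le\gamma^k+H\xi$. Taking the smaller of the two bounds and using (1),
$$\langle m_k\rangle(x)\le\frac{2L}B\sum_{i\le k}\gamma^i\min\{1,B\psi_i(x)\}+2H\xi\le r\max\{1,\sqrt{n_0x}\}+2H\xi .$$
Since $\tau_m(\kappa)\le\sup_x\{\langle m\rangle(x)-\kappa x\}$ and $r\le\xi$, we conclude that
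$$\tau_{m_k}(\kappa)\le3H\xi+v_0/\kappa.\tag{11}$$

*Step 3: second moments at stage $k$.* Put $Z=HK\xi_*$. By (5), $L(|m_k|+\xi_*)\le3Z$. We use the mass test for $\kappa<L$, and (9) and (11) for $\kappa\ge L$, to get
$$\bar{\mathbb E}w^2=2\int_0^K\bar{\mathbb E}(w-\kappa)_+\,d\kappa\le6Z+2(5Z+v_0\log n)\le18Z .$$
By (10) and (11), $\bar{\mathbb E}\{\kappa y_\kappa(S)\}^2\le12Z$. The first term of a switch test is at most $L$ and has average mean at most $|m_k|+\xi_*$, so its average second moment is at most $3Z$. Also $\mathbb E\Omega_k^2\le18Z$, by induction for $k\ge1$ and by (5) for $k=0$.

Each test is a difference of two terms of the same sign, so its square is at most the sum of their squares. Hence $\bar{\mathbb E}g_j^2\le2(18+12)Z+18Z=78Z$.

*Step 4: closing the induction.* By (11) and (5), $\tau_{m_k}(K)\le4H\xi$. Lemmas 1 and 2 now give
$$\bar{\mathbb E}g_j\le\frac{4H\xi}D+\frac{156H\xi_*}D+\frac\xi4\le\frac34\xi_* .$$
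Therefore $\xi_*=\xi$. The mass test and Step 3, with Jensen's inequality, give (8). ∎

From now on we work on the event of Lemma 3. By (8), both $|m_k|$ and $\mathbb E_\mu w_k$ are at most $\gamma^k+H\xi$. Each therefore sums to at most $2H$ over $k<N$. Also $|m_N|\le2\varepsilon$. Define
$$U=\sum_{k<N}m_k,\qquad \bar p(\cdot|s)=\frac{\sum_{k<N}m_k(s)p_k(\cdot|s)}{U(s)},\qquad \tilde J(\pi)=\mathbb E_\mu[W^\pi R],$$
with $\bar p=p_0$ where $U=0$. The policy $\bar p$ is used only in the analysis. Put $\varepsilon'=3\varepsilon+4H\varepsilon_{\mathcal Q}$.

**Lemma 4.** *Under Assumption 2, every target $\pi$ and stationary policy $\sigma$ satisfy*
$$\big|\tilde J(\pi)-J(\sigma)-U\big(Q^\sigma(\cdot,\bar p)-V^\sigma\big)\big|\le\varepsilon'.\tag{12}$$
*Moreover, except with probability $2(|\Pi||\mathcal F|+|\mathcal Q|)e^{-\ell}$, every average in the selection step is within $\varepsilon$ of its mean, and*
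$$J(\hat\pi)\ge\tilde J(\tilde\pi)-4\varepsilon-8H\varepsilon_{\mathcal Q}.\tag{13}$$

*Proof.* The Bellman equation gives $\tilde J(\pi)=\sum_{k<N}\{\mathbb E_\mu[w_kQ^\sigma]-m_{k+1}(V^\sigma)\}$. By (6), replacing each $\mathbb E_\mu[w_kQ^\sigma]$ by $m_k(Q^\sigma(\cdot,p_k))$ costs at most $\varepsilon+4H\varepsilon_{\mathcal Q}$ in total. The resulting sum is
$$J(\sigma)+U\big(Q^\sigma(\cdot,\bar p)-V^\sigma\big)-m_N(V^\sigma),$$
which proves (12).

By (5) and (8), both $W^\pi$ and $\sum_k\Omega_k$ are at most $N\xi T/(8\ell)$ and have second moments at most $N^2\xi^2T/\ell$. Bernstein's inequality bounds each selection error by $2N\xi\le\varepsilon$, except with probability $2e^{-\ell}$.

In step 3 of Algorithm 2, the greedy choice makes the weighted sum of the tests nonpositive. Lemma 1 with $b=0$ gives $U(f(\cdot,\bar p)-f(\cdot,\hat\pi))\le4N\xi\le\varepsilon$ for all $f\in\mathcal Q$. Approximate $Q^{\hat\pi}$ by some $f$, and apply (12) with $\sigma=\hat\pi$ to obtain (13). ∎

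The failure probabilities in Lemmas 3 and 4 sum to at most $\delta/2$.

### A.3 Proof of Theorem 1

Let $\pi\in\Pi$ attain $\varepsilon_\Pi$, and put $t=HB/L=1/(4N)$. Consider the auxiliary process in which the chosen action is executed with probability $t$, and an action from $\bar p$ is executed otherwise. Let $\sigma'$ be a policy that is optimal at every state of this process, and put $\sigma=(1-t)\bar p+t\sigma'$. Its Bellman optimality equation reads
$$V^\sigma=Q^\sigma(\cdot,\bar p)+t\Gamma,\qquad \Gamma(s)=\max_aQ^\sigma(s,a)-Q^\sigma(s,\bar p)\ge0 .$$
Let $\Delta=J(\pi^*)-\tilde J(\pi)$ and $\Delta'=J(\pi^*)-J(\sigma)$. By (12),
$$tU(\Gamma)\le\Delta-\Delta'+\varepsilon'.\tag{14}$$

*An upper bound on $\Delta'$.* Let $f\in\mathcal Q$ approximate $Q^\sigma$. The performance difference lemma (Kakade and Langford, 2002) states that
$$\Delta'=H\,\mathbb E_{d^{\pi^*}}[Q^\sigma(S,\pi^*)-V^\sigma(S)].$$
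The integrand is always at most one. Where $\pi(s)=\pi^*(s)$, it is at most $c_f(s,\bar p)+2\varepsilon_{\mathcal Q}$. Since $c_f\ge0$ and $\bar p(\cdot|s)$ is a convex combination of the $p_k(\cdot|s)$, we have $c_f(s,\bar p)\le\sum_kc_f(s,p_k)$. Assumption 1 and (7) give
$$\begin{aligned}
\Delta'&\le H\varepsilon_\Pi+2H\varepsilon_{\mathcal Q}+HB\sum_{k<N}\mathbb E_\mu[\mathbb I(A=\pi(S))c_f(S,p_k)]\\
&\le H\varepsilon_\Pi+2H\varepsilon_{\mathcal Q}+t\{U(c_f(\cdot,\bar p))+\varepsilon\}.
\end{aligned}$$
Now $c_f(\cdot,\bar p)\le\Gamma+2\varepsilon_{\mathcal Q}$ and $|U|\le2H$. Together with (14), this yields
$$2\Delta'\le\Delta+2\varepsilon'+H\varepsilon_\Pi.\tag{15}$$

*A lower bound on $\Delta'$.* Execute $\sigma$ by tossing an independent coin at each step. With probability $(1-t)^N\ge3/4$, the first $N$ coins all select $\bar p$. The conditional value is then at most $J(\bar p)+\gamma^N$. Any other coin sequence defines a time-dependent policy, whose value is at most $J(\pi^*)$.

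Applying (12) to the policy $\bar p$ gives $|\tilde J(\pi)-J(\bar p)|\le\varepsilon'$. Hence
$$\Delta'\ge\tfrac34\{J(\pi^*)-J(\bar p)\}-\varepsilon\ge\tfrac34(\Delta-\varepsilon')-\varepsilon.\tag{16}$$

Combining (15) and (16) gives $\Delta\le7\varepsilon'+4\varepsilon+2H\varepsilon_\Pi$. By Lemma 4, $\tilde J(\tilde\pi)\ge\tilde J(\pi)-2\varepsilon$. Inequality (13) completes the proof. ∎

### A.4 Proof of Theorem 2

Put $n'=n/d$, and let $(k_0,x)$ attain $\omega(n')$. Set $x_i=\psi_i(x)$, $x_{-1}=0$ and $b_i=x_i-x_{i-1}\ge0$. By subadditivity,
$$\gamma^{k_0}\min\{1,Bx_{k_0}\}\le\sum_{i\le k_0}\gamma^{k_0-i}\,\gamma^i\min\{1,Bb_i\}.$$
Hence some $k\le k_0$ satisfies
$$\gamma^k\min\{1,Bb_k\}/\sqrt{n'x}\ge(1-\gamma)\,\omega(n').\tag{17}$$
Define
$$\vartheta=\frac{1-\gamma}{16},\quad c=\vartheta\min\{b_k,1/B\},\quad \rho=\frac{\min\{1,Bb_k\}}{64},\quad \beta=\frac1{2\sqrt{n'x}},\quad \beta'=\frac{\gamma^{k+1}\beta}4 .$$

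*One block.* The states are $s_0$, a set $\mathcal X$ of size $8n^2$, a chain $z_0,\dots,z_k$, and two absorbing states $s_+,s_-$. The reward is $1$ at $s_+$, $0$ at $s_-$, and $1/2$ elsewhere. To *exit with bias $u$* means to move to $s_\pm$ with probability $(1\pm u)/2$.

A block is indexed by a sign $\zeta$ and a subset $I$ containing half of $\mathcal X$. The action matters only at $s_0$.

- At $s_0$, action 1 moves uniformly into $I$, and action 2 exits with bias $0$.
- A state in $I$ exits with bias $\zeta\beta'$.
- A state in $\mathcal X\setminus I$ moves to $z_k$ with probability $1/2$, and otherwise exits with bias $-2\zeta\beta'$.
- For $i\ge1$, $z_i$ moves to $z_{i-1}$. The state $z_0$ exits with bias $\zeta\beta$.

The initial distribution puts mass $\rho$ on $s_0$ and the rest on $s_+$. Under $\mu$, actions are uniform, $s_0$ has mass $c$, the set $\mathcal X$ has mass $c$ spread uniformly, and $z_i$ has mass $\vartheta b_i$. The rest is split equally between $s_+$ and $s_-$, so each has mass at least $(1-3\vartheta)/2\ge13/32$.

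The full problem is the disjoint union of $d$ blocks, each with weight $1/d$ and its own $(\zeta,I)$. Labels equal the known reward. It suffices to check the next three properties for one block; for the drift curve this follows from concavity.

*Realizability.* The centered value $2V-1$ equals $\gamma^{i+1}\zeta\beta$ at $z_i$. It equals $\gamma\zeta\beta'$ at every state of $\mathcal X$, whether or not that state lies in $I$. The Q-function thus depends on neither $I$ nor the policy.

Let $\mathcal Q$ contain one Q-function, and $\Pi$ one optimal policy, for each sign vector. The optimal action at $s_0$ is determined by $\zeta$. The wrong action loses $\rho\gamma^{k+3}\beta/8$ in that block.

*Coverage.* The chain and $\mathcal X\setminus I$ are unreachable. At $s_0$ and on $I$, every policy has $d^\pi/\mu\le4(1-\gamma)\rho/c=B$. At $s_\pm$, the ratio is at most $64/13<5$.

*Drift.* Given a set $E$, put $E_1=E\cap\{z_0,\dots,z_{k-1}\}$, $y=\mu(E_1)$ and $y'=\mu(E\setminus E_1)$. We may lower $\psi(0)$ to $0$, which preserves concavity. For $i<k$,
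$$\nu(z_i)=\vartheta b_{i+1}\le\vartheta\{\psi(x_i)-\psi(x_{i-1})\}.$$
The increments of $\psi$ over disjoint intervals of total length $y/\vartheta$ sum to at most $\psi(y/\vartheta)$. Hence $\nu(E_1)\le\vartheta\psi(y/\vartheta)\le\min\{\vartheta,\psi(y)\}$.

The states $s_0$, $z_k$ and those of $\mathcal X$ have $\nu\le\mu$. The absorbing states have $\nu\le\mu+3\vartheta\le(1+8\vartheta)\mu$.

If $y+y'\ge\gamma$, then $\psi(\mu(E))=1$ and there is nothing to prove. Otherwise, concavity between $y$ and $\gamma$ gives
$$\psi(y+y')\ge\nu(E_1)+y'\,\frac{1-\vartheta}\gamma\ge\nu(E_1)+(1+8\vartheta)y'\ge\nu(E).$$

*Indistinguishability.* Draw the sets $I$ uniformly and independently. Each tuple contains at most one state from a set $\mathcal X$. The probability that such a state appears twice in the data is at most $n^2/|\mathcal X|=1/8$.

Condition on everything in the data except the names of these states, including whether each lies in $I$. If there is no repetition, symmetry shows that the names are uniformly distributed distinct elements within each block. The law of the data is therefore within $1/8$, in total variation, of the following experiment: draw $n$ independent tuples with the names erased, and then assign distinct names at random.

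With names erased, the net exit bias from $\mathcal X$ is $\frac12\zeta\beta'-\frac14\cdot2\zeta\beta'=0$. Changing the sign of one block thus affects only the transitions from its state $z_0$. Since $\beta\le1/2$, the Kullback–Leibler divergence between the two experiments is at most
$$n\cdot\frac{\vartheta x}d\cdot4\beta^2=\vartheta\le\frac1{16}.$$
By Pinsker's inequality, the two data laws are within total variation $1/4+2/8=1/2$.

With uniformly random signs, any algorithm therefore takes the wrong action in each block with probability at least $1/4$. Its average regret is at least $\rho\gamma^{k+3}\beta/32$. By (17), this is at least $2^{-12}\gamma^3(1-\gamma)\omega(n')$. ∎

### A.5 Proof of Corollary 1

Take $\delta=1/n$, so that $n_0\asymp n/\log^2n$. Condition (2) holds with $\varepsilon=C\omega(n_0)\log^{7/2}\{2/\omega(n_0)\}$ whenever this is below one, where $C$ depends only on $\gamma$. Theorems 1 and 2 give
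$$\omega(n/d)\lesssim\mathrm{Reg}(n)\lesssim\omega(n_0)\log^{7/2}\{2/\omega(n_0)\}.$$
It remains to evaluate $\omega$.

(a) If $\psi(0+)>0$, the choice $k=1$, $x=1/n$ gives $\omega(n)\ge\gamma\psi(0+)$. If $\psi(0+)=0$, split the range of $x$ at $n^{-1/2}$. The $k$th term of (1) is then at most $\max\{B\psi_k(n^{-1/2}),n^{-1/4}\}$, which tends to zero. It is also at most $\gamma^k$, so $\omega(n)\to0$.

(b) Here $\omega(n)=\max_k\gamma^k\min\{1,(B\Lambda^k/n)^{1/2}\}$. If $\gamma^2\Lambda\le1$, the maximum is at $k=0$. Otherwise, for $n\ge B$, it is within a factor $\gamma$ of $\gamma^{\log(n/B)/\log\Lambda}$.

(c) We have $x^{\theta^k}\le\psi_k(x)\le\Lambda^{1/(1-\theta)}x^{\theta^k}$. Hence $\omega(n)\asymp\max_k\gamma^kn^{-\min\{\theta^k,1/2\}}$. With $u=\theta^k\log n$ and $q=\log\gamma/\log\theta$,
$$\gamma^kn^{-\theta^k}=(\log n)^{-q}\,u^qe^{-u}.$$
The factor $u^qe^{-u}$ is bounded, and it is bounded away from zero for the $k$ with $u\in(\theta,1]$. So $\omega(n)\asymp(\log n)^{-q}$. ∎

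### A.6 Proof of Theorem 3

Let $\pi\in\Pi$ attain $\varepsilon_\Pi$, and again put $t=1/(4N)$. Write $J_{R'}$ for the value under a reward $R'$. We first show that every $R'\in\mathcal F$ satisfies
$$|\mathbb E_\mu[W^\pi R']-J_{R'}(\pi^\circ)|\le17\varepsilon+75H\varepsilon_{\mathcal Q}+15H\varepsilon_\Pi.\tag{18}$$

Let $\mathcal V$ be the set of state-value functions of all time-dependent Markov policies under $R'$. For $v\in\mathcal V$, the function $q=(1-\gamma)R'+\gamma\mathcal Pv$ is within $\varepsilon_{\mathcal Q}$ of $\mathcal Q$, by Assumption 3. Moreover $q(\cdot,p)\in\mathcal V$ for every policy $p$.

Put $d_k(s)=\gamma^k\,\mathbb P^{\pi^\circ}(S_k=s)$, and define
$$E_k(v)=(1-\gamma)\sum_{i<k}\{\mathbb E_\mu[w_iR']-d_i(R'(\cdot,\pi^\circ))\}+m_k(v)-d_k(v),\qquad e_k=\sup_{v\in\mathcal V}|E_k(v)|,$$
$$u_k=\varepsilon/N+(\gamma^k+|m_k|+\mathbb E_\mu w_k)\,\varepsilon_{\mathcal Q}+d_k(\pi\ne\pi^\circ).$$
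Then $e_0=0$ and $\sum_{k<N}u_k\le\varepsilon+5H\varepsilon_{\mathcal Q}+H\varepsilon_\Pi$. Expanding the definitions gives
$$E_{k+1}(v)=E_k(q(\cdot,p_k))+\{\mathbb E_\mu[w_kq]-m_k(q(\cdot,p_k))\}+d_k\big(q(\cdot,p_k)-q(\cdot,\pi^\circ)\big).$$
In absolute value, the first term is at most $e_k$, and the second is at most $u_k$ by (6). Let $h_\pm=c_{\pm q}(\cdot,p_k)$. Since $q(\cdot,\pi)-q(\cdot,p_k)=h_+-h_-$, the third term is at most $u_k+\max_\pm d_k(h_\pm)$.

Modify $p_k$ by replacing the drawn action with $\pi(s)$ whenever this increases $q$, and call the result $p'$. Then $h_+=q(\cdot,p')-q(\cdot,p_k)$ is a difference of two members of $\mathcal V$. The same holds for $h_-$, using the opposite replacement. Therefore $m_k(h_\pm)\le d_k(h_\pm)+2e_k$.

Assumption 1 gives $d_k(s)\le HB\mu(s,\pi^\circ(s))$. Applying (7) to an approximation of $\pm q$,
$$d_k(h_\pm)\le t\,m_k(h_\pm)+2u_k\le t\{d_k(h_\pm)+2e_k\}+2u_k .$$
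Hence $d_k(h_\pm)\le e_k/N+3u_k$, and $e_{k+1}\le(1+1/N)e_k+5u_k$. It follows that $e_N\le15\sum_{k<N}u_k$.

If $v$ is the value function of $\pi^\circ$, then $E_N(v)=\mathbb E_\mu[W^\pi R']-J_{R'}(\pi^\circ)+m_N(v)$. Since $|m_N|\le2\varepsilon$, this proves (18).

It remains to use the labels. The excess loss $(R'-Y)^2-(R-Y)^2$ lies in $[-1,1]$. Its mean is $\|R'-R\|_{d_{\mathcal L}}^2$, the squared $L^2(d_{\mathcal L})$ distance, and its second moment is at most four times its mean. By Bernstein's inequality, with probability at least $1-\delta/2$, its sample mean is at least
$$\tfrac12\|R'-R\|^2_{d_{\mathcal L}}-6\ell'/n_{\mathcal L}\qquad\text{for all }R'\in\mathcal F .$$
On this event $R\in\hat{\mathcal F}$, and every $R'\in\hat{\mathcal F}$ has $\|R'-R\|^2_{d_{\mathcal L}}\le24\ell'/n_{\mathcal L}$. The Cauchy–Schwarz inequality and coverage then give
$$|J_{R'}(\pi^\circ)-J(\pi^\circ)|\le5\sqrt{B_{\mathcal L}\ell'/n_{\mathcal L}}.\tag{19}$$

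Since $R\in\hat{\mathcal F}$, the selection rule and Lemma 4 imply
$$\tilde J(\tilde\pi)\ge\min_{R'\in\hat{\mathcal F}}\mathbb E_\mu[W^\pi R']-2\varepsilon .$$
Combining this with (13), (18) and (19) completes the proof. ∎
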